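\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mB}{\mathcal B}
\newcommand{\Otil}{\widetilde O}
\newcommand{\uV}{\underline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Optimal Dimension Dependence for Markov Games with\\ Independent Linear Function Approximation}
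\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent linear function approximation makes it possible to learn a Markov coarse correlated equilibrium (CCE) in a Markov Game with many agents and many states. For $m$ agents, dimension $d$, horizon $H$ and $S$ states, \citet{dai} showed that $\Otil(m^4d^5H^6\epsilon^{-2}\log S)$ online episodes suffice, and asked whether $\log S$ can be removed and the exponents lowered. We give an algorithm that uses $\Otil(m^2d^2H^6\epsilon^{-2}\min\{m,\log S\})$ episodes. The bound holds for infinite state spaces and is logarithmic in the number of actions. It rests on a structural fact: the transitions that matter have rank at most $d^m$, and only the logarithm of this rank enters the analysis. We also show that $d^2\epsilon^{-2}$ is optimal up to logarithmic factors for polynomially small $\epsilon$. The lower bound holds for tabular games with two actions per agent, constant horizon and logarithmically many agents, so the factor $S^2$ in the known tabular bounds is necessary as well.
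\end{abstract}

\section{Introduction}

Markov Games \citep{shapley} are the standard model of Multi-Agent Reinforcement Learning. The number of joint actions is exponential in the number of agents $m$, and an algorithm that estimates the whole game pays for all of them. This is known as the curse of multi-agents. For small state spaces it can be avoided when the goal is a coarse correlated equilibrium \citep{jin}, even if the output must be a Markov policy \citep{dgz}.

For large state spaces, \citet{cui} and \citet{wang} introduced \emph{independent} linear function approximation, in which each agent has $d$-dimensional features of the state and its own action. Three online sample complexity bounds are known in this model:\footnote{$H$ is the horizon, $S$ the number of states, $A$ the size of the largest action set and $\epsilon$ the accuracy. The notation $\Otil$ hides logarithms of $m,d,H,A,1/\epsilon$ and of the inverse failure probability. It never hides $\log S$.}
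\[
\Otil(m^4d^4H^{10}\epsilon^{-4}),\qquad \Otil(m^2d^4H^6A^5\epsilon^{-2}),\qquad \Otil(m^4d^5H^6\epsilon^{-2}\log S).
\]
They are due to \citet{cui}, \citet{wang} and \citet{dai}, respectively. Only the last combines the rate $\epsilon^{-2}$ with a logarithmic dependence on $A$, and it is vacuous when $S=\infty$. Both \citet{dai} and \citet{fan} leave the removal of $\log S$ open, the latter even with a simulator.

In this paper we show that
\[
\Otil\big(m^2d^2H^6\epsilon^{-2}\cdot\min\{m,\ \log S,\ dA\}\big)
\]
online episodes suffice (Theorem~\ref{thm:main} and Corollary~\ref{cor:dA}). This improves on all three bounds. Compared with \citet{dai}, it \emph{i)} saves a factor $m^2d^3$, and \emph{ii)} is at most $\Otil(m^3d^2H^6\epsilon^{-2})$ for every state space. We also prove that \emph{iii)} the exponent of $d$ cannot be lowered further (Theorem~\ref{thm:lower}).

\subsection{Key Insights and Technical Overview}

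Earlier analyses ask a no-regret guarantee to hold at all states simultaneously, which costs $\log S$. It would be enough for the guarantee to hold at most of the states that are visited. The difficulty is that policies are built backwards. The distribution of the state in layer $h$ therefore depends on the data of layer $h$, and it could concentrate where those data are misleading.

\begin{enumerate}
\item \textbf{A dominating distribution.} We show that one distribution, fixed before any data are drawn, dominates every relevant state distribution up to a factor $2d^m$ (Theorem~\ref{thm:rank}). It then suffices that each \emph{fixed} state fails with probability well below $d^{-m}$. This replaces $\log S$ by $m\log d$.

\item \textbf{Small covers and a cheap subroutine.} For each agent and layer we keep $\Otil(d)$ exploration policies, each ending in the most uncertain action. Their samples are weighted so that all loss estimates are bounded. Follow-the-Perturbed-Leader (FTPL) with Gaussian noise then needs no bonuses, and its regret has no polynomial factor of $d$ beyond the uncertainty of the state (Lemma~\ref{lem:ftpl}). Two factors of $d$ remain: the size of a cover, and the number of times the equilibrium is recomputed.

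\item \textbf{Both factors are necessary.} We build a tabular game in which every Markov CCE contains the last of a chain of $\widetilde\Omega(S)$ secret keys. Obtaining one key from the previous one takes $\widetilde\Omega(S\epsilon^{-2})$ episodes.
\end{enumerate}

\subsection{Related Work}

\paragraph{Tabular Markov Games.}
The sample complexity of a CCE is linear in $S$ if the output may be non-Markov \citep{jin}, or if a generative model is available \citep{li}. For Markov policies in the online model, \citet{cui} and \citet{wang} improved the bound of \citet{dgz} to $\Otil(H^6S^2A\epsilon^{-2})$. Theorem~\ref{thm:lower} shows that the gap between $S$ and $S^2$ is real. Like the hardness proof of \citet{dgz}, it makes equilibrium conditions simulate a circuit. Its tie-breaking step uses random scaling as in $\ell_p$-sampling \citep{ako,jw}.

\paragraph{Markov Games with Independent Function Approximation.}
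The closest work is \citet{dai}, which refines the framework of \citet{wang}. From \citet{cui} and \citet{wang} we take policy replay, that is, solving the layers backwards on fresh data from stored policies. The use of FTPL to stay within linear greedy policies is also due to \citet{wang}. With a simulator that can restart from visited states, \citet{fan} need $\Otil(m^2d^2H^6\epsilon^{-2}\min\{\log S,dA\})$ simulator calls. Following \citet{yin}, they query the most uncertain action and restart after a failed coverage check, as we do. \citet{gai} study robust games that are linear for all policies; their bounds have rate $\epsilon^{-4}$ or are polynomial in $A$.

\paragraph{Single-Agent Techniques.}
That low rank yields a dominating distribution, through a barycentric spanner \citep{ak}, is known from work on coverability \citep{xie,huang}. What is new in Theorem~\ref{thm:rank} is the rank bound itself. We also use policy covers \citep{pcpg}, weighting by uncertainty \citep{he}, and FTPL with Gaussian smoothing \citep{kv,alst}. We measure the error of a covariance estimate in the same norm as \citet{lwz} and \citet{dai}.

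\section{Preliminaries}

\paragraph{Markov Games.}
The state space is a disjoint union of layers $\mS_1=\{s_1\},\mS_2,\dots,\mS_{H+1}$ and has size $S\le\infty$. It is a standard Borel space, and all functions below are measurable. Agent $i\in[m]$ has a finite action set $\mA^i$, and $A=\max_i|\mA^i|\ge2$. At step $h$ of an episode the agents see $s_h\in\mS_h$ and choose a joint action $\bm a_h$. Agent $i$ observes its loss $\ell^i(s_h,\bm a_h)\in[0,1]$, and the next state is drawn from the unknown law $\P(\cdot\mid s_h,\bm a_h)$. Every episode starts at $s_1$.

\paragraph{Policies and Equilibria.}
A Markov policy $\pi$ assigns to each state a distribution over joint actions. We write $\pi^{-i}$ for its marginal on the agents other than $i$, $V^i_\pi$ for the expected total loss of agent $i$ from $s_1$, and $(\P f)(s,\bm a)=\int f\,d\P(\cdot\mid s,\bm a)$. The policy is a \emph{Markov $\epsilon$-CCE} if
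\[
V^i_\pi-V^i_{\pi'\times\pi^{-i}}\le\epsilon\quad\text{for every agent $i$ and every Markov policy $\pi'$ of that agent.}
\]
Sample complexity is the number of episodes played.

\paragraph{Independent Linear Function Approximation.}
Agent $i$ knows a feature map $\phi^i:\mS\times\mA^i\to\R^d$ with $\|\phi^i\|\le1$. For $w\in\R^d$, its \emph{greedy rule} is $g^i_w(s)=\argmin_a\ip{\phi^i(s,a)}{w}$, with ties broken in a fixed order.

\begin{assumption}\label{ass}
Fix any $i$, $h$ and vectors $(w^j)_{j\ne i}$, and let $\bm a^{-i}(s)=(g^j_{w^j}(s))_{j\ne i}$. There are an unknown vector $\nu\in\R^d$ and an unknown $\R^d$-valued measure $\mu$ on $\mS_{h+1}$ such that, for all $s\in\mS_h$ and $a\in\mA^i$,
\[
\ell^i(s,a,\bm a^{-i}(s))=\ip{\phi^i(s,a)}{\nu},\qquad \P(\cdot\mid s,a,\bm a^{-i}(s))=\ip{\phi^i(s,a)}{\mu(\cdot)}.
\]
Moreover, $\|\nu\|\le\sqrt d$, and $\|\int f\,d\mu\|\le\sqrt d$ for all $f:\mS_{h+1}\to[0,1]$.
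\end{assumption}

\citet{dai} impose this condition for the class of policies that the algorithm may produce, and that class differs from one algorithm to another. Ours produces only mixtures of greedy rules, the class used by \citet{wang}. Every tabular game satisfies the assumption with one-hot features and $d=SA$.

Suppose that $V$ takes values in $[0,H-1]$ and that the other agents use greedy rules with random parameters, drawn independently of the state. Averaging Assumption~\ref{ass} shows that the mean of $(\ell^i+\P V)(s,a,\bm a^{-i})$ is $\ip{\phi^i(s,a)}{\theta}$ for some $\theta$ in
\[
\Theta^i_h=\big\{\theta:\ \|\theta\|\le H\sqrt d,\quad |\ip{\phi^i(s,a)}{\theta}|\le H\ \text{ on }\mS_h\times\mA^i\big\}.
\]

\section{The Policy-Cover Framework}

Given $\epsilon,\delta\in(0,1)$, we use the following parameters. No constant has been optimized.
\begin{equation}\label{eq:params}
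\begin{gathered}
J=\Big\lceil100d\log\frac{2dH}\epsilon\Big\rceil,\qquad R=\frac{20H^2\sqrt J}{\epsilon},\qquad \lambda=\frac1{256dR^2},\qquad T=mHJ,\\
C=\min\{S,2d^m\},\qquad \gamma^2=2\min\{\log A,d\},\qquad \iota=\gamma^2+\log\frac{16mTH^2C}{\epsilon\delta},\\
K=\lceil200^2R^2\iota\rceil,\qquad \sigma=H\sqrt K.
\end{gathered}
\end{equation}

For each agent and layer, Algorithm~\ref{alg:frame} keeps a list $\mC^i_h$, called a \emph{cover}, and a matrix $\Lambda^i_h$. At a state $s\in\mS_h$, the matrix defines an uncertainty, an exploring action and a weight:
\[
u^i(s)=\max_a\|\phi^i(s,a)\|_{(\Lambda^i_h)^{-1}},\qquad
\alpha^i(s)=\argmax_a\|\phi^i(s,a)\|_{(\Lambda^i_h)^{-1}},\qquad
\omega^i(s)=\frac{R^2}{\max\{u^i(s),R\}^2}.
\]

\begin{algorithm}[ht]
\caption{Policy-Cover Framework}\label{alg:frame}
\begin{algorithmic}[1]
\STATE For all $(i,h)$, let $\mC^i_h$ be empty and $\Lambda^i_h=\lambda I$. Let $\uV^i=0$ on $\mS_{H+1}$.
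\FOR{epoch $t=1,2,\dots$}
\STATE For $h=H,\dots,1$, call $\textsc{CCE-Approx}_h$ to define $\pi$ and $(\uV^i)_{i\in[m]}$ on $\mS_h$.
\STATE \emph{Test batch.} Play $\pi$ for $K$ episodes. Flag $(i,h)$ if the average of $\min\{u^i(s_h),R\}^2$ exceeds $8J$. If no pair is flagged, \textbf{return} $\pi$.
\STATE \emph{Estimation batch.} Play $\pi$ for $K$ new episodes. For each flagged $(i,h)$, append a frozen copy of $(\pi,\alpha^i,\omega^i)$ to $\mC^i_h$. Then add to $\Lambda^i_h$ the batch average of $\frac1J\omega^i(s_h)\phi\phi^\top$, where $\phi=\phi^i(s_h,\alpha^i(s_h))$.
\STATE If some cover has $J$ entries, \textbf{abort}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The agents need shared randomness and must announce their flags. Apart from that, each agent uses only its own features and losses.

\paragraph{Calibrated Covers.}
The matrices only grow. Hence every stored entry $(\pi,\alpha,\omega)$ of $\mC^i_h$ satisfies, from its creation on,
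\begin{equation}\label{eq:leverage}
\omega(s)\le1,\qquad \omega(s)\,\|\phi^i(s,\alpha(s))\|^2_{(\Lambda^i_h)^{-1}}\le R^2\qquad\text{for all }s\in\mS_h.
\end{equation}
The matrix $\Lambda^i_h$ is an estimate of
\[
\Sigma^i_h=\frac1J\sum_{(\pi,\alpha,\omega)\in\mC^i_h}\E_\pi\big[\omega(s_h)\,\phi^i(s_h,\alpha(s_h))\,\phi^i(s_h,\alpha(s_h))^\top\big].
\]
We call the cover \emph{calibrated} if
\begin{equation}\label{eq:calib}
\Sigma^i_h\preceq3\Lambda^i_h\qquad\text{and}\qquad \|(\Lambda^i_h-\Sigma^i_h)\theta\|_{(\Lambda^i_h)^{-1}}\le\frac H{8R}\quad\text{for all }\theta\in\Theta^i_h.
\end{equation}

\begin{theorem}[Guarantee of the Framework]\label{thm:frame}
Algorithm~\ref{alg:frame} runs for at most $T$ epochs. With probability at least $1-\delta/2$, all covers are calibrated at the start of every epoch, the algorithm does not abort, and the returned policy satisfies $\E_\pi[\min\{u^i(s_h),R\}^2]\le17J$ for all $i$ and $h$.
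\end{theorem}

\paragraph{Replacing the Union Bound over States.}
Call a Markov policy \emph{admissible} if, at every state, all agents except possibly one follow greedy rules with random, possibly correlated, parameters. Our output and all unilateral deviations from it are admissible.

\begin{theorem}[Dominating Distribution]\label{thm:rank}
Under Assumption~\ref{ass} there are distributions $\rho_h$ on $\mS_h$, depending only on the game and the features, such that $\Pr_\pi[s_h\in\mB]\le C\rho_h(\mB)$ for every admissible $\pi$ and every measurable $\mB\subseteq\mS_h$.
\end{theorem}

The algorithm does not need to know $\rho_h$. Both theorems are proved in Appendix~\ref{app:frame}.

\section{The \textsc{CCE-Approx} Subroutine}

\subsection{Perturbed Leaders on a Fixed Cover}

In Algorithm~\ref{alg:cce}, each agent accumulates a single vector $Z^i_k$, which drives FTPL at all states at once. The optimistic value is read off the same vector, so no separate value-estimation routine is needed.

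\begin{algorithm}[ht]
\caption{$\textsc{CCE-Approx}_h$}\label{alg:cce}
\begin{algorithmic}[1]
\STATE For all $i$, let $\psi^i(s,a)=(\Lambda^i_h)^{-1/2}\phi^i(s,a)$ and $Z^i_0=0$.
\FOR{$k=1,\dots,K$}
\STATE For all $i$, let $\pi^i_k(\cdot\mid s)$ be the law of $\argmin_a\ip{\psi^i(s,a)}{Z^i_{k-1}+\sigma G}$, where $G\sim\mathcal N(0,I_d)$.
\FOR{$i=1,\dots,m$}
\STATE Draw $j$ uniformly from $[J]$. If $j>|\mC^i_h|$, set $z^i_k=0$.
\STATE Otherwise let $(\bar\pi,\alpha,\omega)$ be entry $j$ of $\mC^i_h$, and follow $\bar\pi$ until $s_h$. There, agent $i$ plays $\alpha(s_h)$ and each other agent $i'$ independently plays $\pi^{i'}_k$. Set
\[
z^i_k=\omega(s_h)\,\big(\ell^i(s_h,\bm a_h)+\uV^i(s_{h+1})\big)\,\psi^i(s_h,\alpha(s_h)).
\]
\STATE Set $Z^i_k=Z^i_{k-1}+z^i_k$.
\ENDFOR
\ENDFOR
\STATE For $s\in\mS_h$, let $\pi(\cdot\mid s)=\frac1K\sum_k\bigotimes_i\pi^i_k(\cdot\mid s)$.
\STATE Let $\uV^i(s)$ be $\min_a\ip{\psi^i(s,a)}{Z^i_K}/K-Hu^i(s)/R$, clipped to $[0,H-h+1]$.
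\end{algorithmic}
\end{algorithm}

\subsection{Main Guarantee}

Write $Q^i=\ell^i+\P\uV^i$. After a call to the subroutine, a state $s\in\mS_h$ is \emph{good} if, for all $i$,
\begin{align}
\uV^i(s)&\le\min_a\ \E_{\bm a^{-i}\sim\pi^{-i}(\cdot\mid s)}\,Q^i(s,a,\bm a^{-i}),\label{eq:good1}\\
\E_{\bm a\sim\pi(\cdot\mid s)}\,Q^i(s,\bm a)&\le\uV^i(s)+2Hu^i(s)/R.\label{eq:good2}
\end{align}

\begin{theorem}[A Fixed State Is Good]\label{thm:state}
Condition on the history before a call to $\textsc{CCE-Approx}_h$, and suppose that the covers of layer $h$ are calibrated. Then each fixed $s\in\mS_h$ is good with probability at least $1-2me^{\gamma^2-\iota}$.
\end{theorem}

By Theorem~\ref{thm:state}, the states that are not good have tiny $\rho_h$-measure. By Theorem~\ref{thm:rank}, no admissible policy is likely to visit them, even one chosen after seeing the data. This leads to our main result.

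\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:frame} returns a Markov $\epsilon$-CCE with probability at least $1-\delta$. The number of episodes it plays is
\[
O\left(\frac{m^2d^2H^6}{\epsilon^2}\,\log^2\frac{2dH}\epsilon\,\Big(\min\{\log S,\,m\log d\}+\min\{\log A,\,d\}+\log\frac{2mdH}{\epsilon\delta}\Big)\right).
\]
\end{theorem}

When the action sets are small, a different choice of $C$ can be better.

\begin{corollary}\label{cor:dA}
With suitable values of $C$ and $K$, the same algorithm returns a Markov $\epsilon$-CCE with probability at least $1-\delta$ after $\Otil(m^2d^3H^6A\epsilon^{-2})$ episodes.
\end{corollary}

Theorem~\ref{thm:state} is proved in Appendix~\ref{app:cce}, and the other two statements in Appendix~\ref{app:main}.

\section{A Matching Lower Bound in $d$ and $\epsilon$}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
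There is an absolute constant $c_0$ with the following property. For all $S\ge c_0$ and $\epsilon\le S^{-c_0}$, there is a family of Markov Games with at most $S$ states, horizon $5$, two actions per agent and $m=O(\log\frac1\epsilon)$ agents, such that any algorithm that outputs a Markov $\epsilon$-CCE with probability at least $1/2$ on every member needs
\[
\Omega\left(\frac{S^2}{\epsilon^2\log^5(1/\epsilon)}\right)
\]
episodes in the worst case. This holds even for centralized algorithms that observe all losses.
\end{theorem}

These games satisfy Assumption~\ref{ass} with $d=2S$. On them, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a power of $\log(1/\epsilon)$. Taking $\epsilon=S^{-c_0}$ rules out every bound of the form $\mathrm{poly}(m,H,A,\log S,\log\frac1\epsilon)\,d^{2-c}\epsilon^{-2}$ with $c>0$.

\subsection{The Hard Games}

Let $N$ be the largest integer for which $n=\lceil10^5N\log N\rceil$ is at most $S/2$, and put
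\[
L=\lceil64\log(1/\epsilon)\rceil,\qquad \Delta=100L^2\epsilon,\qquad q=\frac1{nN},\qquad \beta=\frac1{L+2},\qquad \eta=N^{-605}.
\]
The games use fixed, public weights with the following property.

\begin{lemma}[Tie-Breaking]\label{lem:tie}
For large $N$ there are probability vectors $w_1,\dots,w_n$ on $[N]$ such that, for every $v\in[0,1]^N$ with $\max_jv_j\ge1/2$, at least $0.9n$ indices $x\in[n]$ have some $j=j(x)$ with
\[
w_{x,j}v_j-\sum_{j'\ne j}w_{x,j'}v_{j'}\ge\eta.
\]
\end{lemma}

All actions are $\pm1$. There are four teams of $L$ agents: the \emph{gate team}, the \emph{messengers}, the \emph{readers} and the \emph{vault team}. Their joint actions are $\bm a^G,\bm a^M,\bm a^R,\bm a^V\in\{\pm1\}^L$. There are also a \emph{lower tester} and an \emph{upper tester}, so $m=4L+2$.

A game is specified by its \emph{secrets} in $\{\pm1\}^L$: keys $k_j$ and passwords $\kappa_{x,j}$, for $x\in[n]$ and $j\in[N]$. The key $k_0=(1,\dots,1)$ is public. Write $\cor(a,b)=\ip ab/L$. The message $\bm a^M$ \emph{selects} the least $j\in[N]$ with $\bm a^M=k_{j-1}$, if there is one.

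We describe rewards $r\in[-1,1]$; the losses are $(1-r)/2$. Unspecified rewards are zero, and unassigned probability goes to a sink state in the next layer.
\begin{itemize}
\item \textbf{Layer 1.} The game moves to a uniformly random \emph{gate} $x\in[n]$.
\item \textbf{Layer 2.} From gate $x$, the game moves to \emph{link} $j\in[N]$ with probability
\[
\frac q{2N}+\frac{q\,w_{x,j}}{2L}\,\#\{b:a^M_b=+1\}.
\]
If the message selects $j$, the game moves to the \emph{first prize} with probability $\frac14+\Delta\cor(\bm a^G,\kappa_{x,j})$, and to \emph{door} $j$ with probability $\frac14\mathbf 1[\cor(\bm a^G,\kappa_{x,j})\ge\frac12]$. If it selects nothing, the first prize has probability $\frac14$.
\item \textbf{Layer 3.} The first prize pays $1$ to each member of the gate team. Door $j$ leads to \emph{vault} $j$. At link $j$, each reader or tester who plays $+1$ sends probability $\beta$ to a vault: the upper tester to vault $j$, the others to vault $j-1$. Messenger $b$ receives $a^R_b$ there if both testers play $+1$.
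\item \textbf{Layer 4.} At vault $j\ge1$ let $I=\mathbf 1[\bm a^V=k_j]$, and at vault $0$ let $I=1$. At vault $j$, reader $b$ receives $I\,k_j[b]$, the lower tester $I-\frac14$, and the upper tester $\frac34-I$. From vault $j\ge1$ the game moves to the \emph{second prize} with probability $\frac14+\Delta\cor(\bm a^V,k_j)$.
\item \textbf{Layer 5.} The second prize pays $1$ to each member of the vault team.
\end{itemize}
There are $n+3N+8\le S$ states.

\subsection{Analysis Outline}

Suppose that the vault team does not play $k_N$ at the last vault. Then the testers mark a link from a solved vault $j-1$ to an unsolved vault $j$. The readers and messengers carry $k_{j-1}$ to the gates, and the gate team opens door $j$. An unsolved vault is now visited often, which is impossible in equilibrium. The Markov property is essential here, since a vault is played in the same way whether it is entered from a link or from a door.

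\begin{lemma}[Every Equilibrium Contains the Last Key]\label{lem:eq}
If $k_0,\dots,k_N$ are distinct, every Markov $\epsilon$-CCE plays $\bm a^V=k_N$ at vault $N$ with probability more than $1/2$.
\end{lemma}

For a learner, links are too rare to reveal a key. It must open door $j$, and for this it must visit one gate about $\Delta^{-2}$ times \emph{after} learning $k_{j-1}$.

\begin{lemma}[The Last Key Is Hard to Find]\label{lem:info}
Let $B=\lfloor1/(8\Delta^2)\rfloor$ and $W=\lfloor nB/4\rfloor$, and let the secrets be independent and uniform. After fewer than $NW$ episodes, any algorithm guesses $k_N$ with probability at most $0.05$.
\end{lemma}

Appendix~\ref{app:lower} proves the three lemmas and deduces Theorem~\ref{thm:lower}.

\section{Conclusion}

In Markov Games with independent linear function approximation, a Markov $\epsilon$-CCE can be learned online from $\Otil(m^3d^2H^6\epsilon^{-2})$ episodes, whatever the size of the state space. The dependence on $d$ and $\epsilon$ is optimal up to logarithmic factors. We do not claim that the exponents of $m$ and $H$ are optimal. Our lower bound also needs polynomially small $\epsilon$ and a logarithmic number of agents, so it does not cover games with a constant number of agents.

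\newpage
\appendix
\begin{center}\LARGE Supplementary Materials\end{center}

\section{Analysis of the Policy-Cover Framework}\label{app:frame}

\subsection{The Dominating Distribution}

\begin{lemma}\label{lem:rank}
For each $h$, the set
\[
\mathcal P=\big\{\P(\cdot\mid s,g^1_{w^1}(s),\dots,g^m_{w^m}(s)):\ s\in\mS_h,\ w^1,\dots,w^m\in\R^d\big\}
\]
spans a space of signed measures of dimension at most $d^m$.
\end{lemma}

\begin{proof}
It suffices to bound the span of any $r>d$ members. Let the $l$-th member have state $x_l$ and parameters $(w^1_l,\dots,w^m_l)$. For $s\in\{x_1,\dots,x_r\}$ and $c^1,\dots,c^m\in\R^r$, define
\begin{align*}
U_s(c^1,\dots,c^m)&=\sum_{l_1,\dots,l_m\in[r]}c^1_{l_1}\cdots c^m_{l_m}\ \P\big(\cdot\mid s,g^1_{w^1_{l_1}}(s),\dots,g^m_{w^m_{l_m}}(s)\big),\\
F^i_sc^i&=\sum_{l\in[r]}c^i_l\,\phi^i\big(s,g^i_{w^i_l}(s)\big).
\end{align*}
The $l$-th member is $U_{x_l}(e_l,\dots,e_l)$, where $e_l$ is a standard basis vector. Applying Assumption~\ref{ass} for agent $i$ to each term gives
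\begin{equation}\label{eq:factor}
U_s(c^1,\dots,c^m)=\ip{F^i_sc^i}{M^i(c^{-i})}.
\end{equation}
Here $M^i$ is a multilinear map into $\R^d$-valued measures, and it \emph{does not depend on $s$}.

Each $F^i_s$ is a $d\times r$ matrix. For a Gaussian $r\times d$ matrix $\Xi$, almost surely $\operatorname{rank}(F^i_s\Xi)=\operatorname{rank}(F^i_s)$. There are finitely many pairs $(i,s)$, so some $d$-dimensional subspace $E\subseteq\R^r$ satisfies $F^i_s(E)=F^i_s(\R^r)$ for all of them.

Fix $s$. For $i=1,\dots,m$ in turn, replace $c^i$ by a vector of $E$ with the same image under $F^i_s$. By \eqref{eq:factor}, no replacement changes the value of $U_s$. Now use \eqref{eq:factor} with $i=1$. Every value of every $U_s$ lies in the span of the $d$ coordinates of $M^1(b^2,\dots,b^m)$, where each $b^i$ ranges over a basis of $E$. These are $d\cdot d^{m-1}$ measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
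If $C=S$, take $\rho_h$ uniform. Otherwise let $\rho_1$ be the point mass at $s_1$, fix $h$, and let $D\le d^m$ be the dimension of the span of $\mathcal P$. The set $\mathcal P$ is bounded in this span. We can therefore choose $p_1,\dots,p_D\in\mathcal P$ whose determinant, in a fixed basis, has at least half the supremum absolute value. By Cramer's rule, every $p\in\mathcal P$ equals $\sum_lc_lp_l$ with $|c_l|\le2$. Hence $p\le2D\rho_{h+1}$, where $\rho_{h+1}=\frac1D\sum_lp_l$.

Suppose next that agent $i$ plays an arbitrary action $a$ at $s$ and the others are greedy. The vector $\phi^i(s,a)$ is a convex combination of vertices of the convex hull of $\phi^i(s,\mA^i)$. Each vertex is the unique minimizer of some linear function, so it is the feature of a greedy action. By Assumption~\ref{ass}, the transition is then a convex combination of members of $\mathcal P$, and it is again at most $2D\rho_{h+1}$. Under an admissible policy, the law of $s_{h+1}$ is a mixture of such transitions.
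\end{proof}

\subsection{Calibration and Termination}

Put $y=2dH/\epsilon\ge2$. Then $J\le100dy$, so $1+1/\lambda\le2^{20}y^5\le y^{25}$. Therefore
\begin{equation}\label{eq:J}
(1+1/\lambda)^d<2^J.
\end{equation}

\begin{lemma}\label{lem:calib}
With probability at least $1-\delta/4$, all covers are calibrated at the start of every epoch.
\end{lemma}

\begin{proof}
Fix $(i,h)$, drop these indices, and write $\widehat\Sigma=\Lambda-\lambda I$. Both $\Sigma$ and $\widehat\Sigma$ lie between $0$ and $I$.

\emph{Fixed vectors.} Fix $x\in\R^d$ and $\theta\in\Theta$, and number all episodes by $\tau$. Let $\chi_\tau=1$ if episode $\tau$ belongs to an estimation batch in which $(i,h)$ is flagged and the matrix before that batch satisfies $\|x\|_\Lambda\le2$. Otherwise let $\chi_\tau=0$. This indicator is known before the episode. With $\omega_\tau$ and $\phi_\tau$ the weight and feature used in the update, set
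\[
Y_\tau=\chi_\tau\omega_\tau\ip x{\phi_\tau}^2,\qquad X_\tau=\chi_\tau\omega_\tau\ip x{\phi_\tau}\ip{\phi_\tau}\theta.
\]
By \eqref{eq:leverage}, we have $0\le Y_\tau\le4R^2$, $|X_\tau|\le2HR$ and $X_\tau^2\le H^2Y_\tau$.

Suppose that $\|x\|_\Lambda\le2$ at the start of some epoch. Then the same held for all earlier matrices. So the sums of $Y_\tau$ and $X_\tau$ up to that time are $JKx^\top\widehat\Sigma x$ and $JKx^\top\widehat\Sigma\theta$. The sums of their conditional means are the same expressions with $\Sigma$ in place of $\widehat\Sigma$. Apply Lemma~\ref{lem:freedman}(c) to $Y_\tau$, and Lemma~\ref{lem:freedman}(a) with $\eta=1/(200HR)$ to the centered $X_\tau$, both at level $J\iota$. With probability at least $1-2e^{-J\iota}$, at all such times,
\begin{equation}\label{eq:fixedx}
x^\top\Sigma x\le2x^\top\Lambda x+\frac{16}{200^2},\qquad x^\top(\widehat\Sigma-\Sigma)\theta\le\frac H{200R}\big(x^\top\Sigma x+1\big).
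\end{equation}

\emph{All vectors.} The ball of radius $\lambda^{-1/2}\ge320H\sqrt d$ contains $\Theta$ and every $x$ with $\|x\|_\Lambda=1$. Take $(\lambda/100)$-nets inside this ball and inside $\Theta$. By \eqref{eq:J}, each has at most $(300\lambda^{-3/2})^d\le\lambda^{-2d}\le2^{2J}$ points. Since $J,\iota\ge4$, the inequalities \eqref{eq:fixedx} hold for all net points and all $(i,h)$, except with probability
\[
2mH\,2^{4J}e^{-J\iota}\le2mHe^{-\iota}\le\delta/4.
\]

Let $\|x\|_\Lambda=1$ and $\theta\in\Theta$. Moving to the nearest net points changes each of the three forms in \eqref{eq:fixedx} by at most $\sqrt\lambda/25\le1/(400R)$. Hence $x^\top\Sigma x\le3$, both at $x$ and at its net point, and
\[
x^\top(\widehat\Sigma-\Sigma)\theta\le\frac{5H}{200R}\le\frac H{16R}.
\]
Finally, $\|\lambda\theta\|_{\Lambda^{-1}}\le H\sqrt{\lambda d}=H/(16R)$. Taking the supremum over $x$ gives \eqref{eq:calib}.
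\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Every epoch but the last adds an entry to one of the $mH$ covers and leaves each with at most $J-1$ entries. So there are at most $mH(J-1)+1\le T$ epochs.

Fix an epoch and a pair $(i,h)$. Let $\bar f$ be the mean of $\min\{u^i(s_h),R\}^2$ under $\pi$, and let $f_1,f_2$ be its averages over the test and estimation batches. As $4R^2\iota/K\le1$, Lemma~\ref{lem:freedman}(b,c) gives
\[
f_1\le2\bar f+1,\qquad \bar f\le2f_1+1,\qquad \bar f\le2f_2+1.
\]
These hold for all epochs and pairs, except with probability $3mHTe^{-\iota}\le\delta/4$.

If the pair is not flagged, then $\bar f\le17J$. If it is flagged, then $8J<4f_2+3$, so $f_2\ge J$. The increment $D\succeq0$ of $\Lambda=\Lambda^i_h$ satisfies $\operatorname{tr}(\Lambda^{-1}D)=f_2/J$, and hence
\[
\det(\Lambda+D)\ge\big(1+\operatorname{tr}(\Lambda^{-1}D)\big)\det\Lambda\ge2\det\Lambda.
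\]
A cover with $J$ entries would give $2^J\lambda^d\le\det\Lambda\le(1+\lambda)^d$, contradicting \eqref{eq:J}. So the algorithm does not abort. Lemma~\ref{lem:calib} supplies the remaining claim.
\end{proof}

\section{Analysis of the \textsc{CCE-Approx} Subroutine}\label{app:cce}

Let $X$ be a fixed list of at most $A$ vectors in $\R^d$, each of norm at most $u>0$. With $G\sim\mathcal N(0,I_d)$, put
\[
g(w)=\argmin_{x\in X}\ip xw,\qquad \bar g(w)=\E\,g(w+\sigma G).
\]
We use the standard bound
\begin{equation}\label{eq:width}
\E\max_{x\in X}\ip xG\le u\min\{\sqrt{2\log A},\sqrt d\}\le\gamma u.
\end{equation}

\subsection{Stability of the Perturbed Leader}

\begin{lemma}\label{lem:stab}
If $\|z\|\le\sigma/\sqrt{2\iota}$, then for every $w$,
\[
0\le\ip{\bar g(w)-\bar g(w+z)}z\le-\frac e\sigma\,\E\big[\ip Gz\ip{g(w+\sigma G)}z\big]+\frac{3u\|z\|^2}\sigma e^{-\iota}.
\]
\end{lemma}

\begin{proof}
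Assume $z\ne0$, and put $v=z/\|z\|$ and $\tau=\|z\|/\sigma\le1$. Write $G=G_\perp+\xi v$, where $\xi=\ip Gv$ is standard normal with density $\varphi$. Define
\[
f(t)=-\E\ip{g(w+\sigma G_\perp+\sigma tv)}v.
\]
Then $|f|\le u$. Also $f$ is nondecreasing, because $\ip{g(w')-g(w'')}{w'-w''}\le0$ for all $w',w''$. We have
\[
\ip{\bar g(w)-\bar g(w+z)}z=\|z\|\,\E[f(\xi+\tau)-f(\xi)]=\|z\|\int\Pr[r-\tau\le\xi\le r]\,df(r)\ge0.
\]
Let $y\in[r-\tau,r]$. If $r\le1/\tau$, then $\varphi(y)\le e\varphi(r)$. If $r>1/\tau$, then $\varphi(y)\le\varphi(1/\tau-\tau)\le e\varphi(1/\tau)\le1.1e^{-\iota}$. The measure $df$ has mass at most $2u$, so the integral is at most $\tau\big(e\int\varphi\,df+3ue^{-\iota}\big)$. Integration by parts gives
\[
\int\varphi\,df=\E[\xi f(\xi)]=-\E\big[\ip Gv\ip{g(w+\sigma G)}v\big].\qedhere
\]
\end{proof}

\subsection{Regret with Noisy Losses}

\begin{lemma}\label{lem:ftpl}
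Let $z_1,\dots,z_K$ be adapted random vectors with $\|z_k\|\le HR$ and $\E_{k-1}[z_kz_k^\top]\preceq3H^2I$. Put $\bar z_k=\E_{k-1}z_k$ and $Z_k=z_1+\dots+z_k$. With probability at least $1-2e^{\gamma^2-\iota}$,
\begin{align}
\max_{x\in X}\Big|\sum_k\ip x{z_k-\bar z_k}\Big|&\le8Hu\sqrt{K\iota},\label{eq:est}\\
\sum_k\ip{\bar g(Z_{k-1})}{\bar z_k}-\min_{x\in X}\ip x{Z_K}&\le43Hu\sqrt{K\iota}.\label{eq:reg}
\end{align}
\end{lemma}

\begin{proof}
\emph{Noise.} Let $v_k$ be predictable with $\|v_k\|\le u$. The increments $\ip{v_k}{z_k-\bar z_k}$ are at most $2HuR$ and have conditional variance at most $3H^2u^2$. Apply Lemma~\ref{lem:freedman}(a) with $\eta=\sqrt{\iota/K}/(2Hu)$. With probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:noise}
\sum_k\ip{v_k}{z_k-\bar z_k}\le4Hu\sqrt{K\iota}.
\end{equation}
If $\log A\le d$, use this for the at most $2A\le e^{\gamma^2}$ vectors $\pm x$ with $x\in X$. Otherwise use it for a $(u/2)$-net of the sphere of radius $u$, which has at most $5^d\le e^{\gamma^2}$ points and loses a factor $2$. In both cases \eqref{eq:est} fails with probability at most $e^{\gamma^2-\iota}$.

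\emph{Playing one step ahead.} Fix $G$. Induction on the number of rounds gives the be-the-leader inequality
\[
\ip{g(\sigma G)}{\sigma G}+\sum_k\ip{g(Z_k+\sigma G)}{z_k}\le\min_x\ip x{Z_K+\sigma G}.
\]
Evaluate the right side at $x=g(Z_K)$ and average over an independent $G$. By \eqref{eq:width},
\begin{equation}\label{eq:btl}
\sum_k\ip{\bar g(Z_k)}{z_k}-\min_x\ip x{Z_K}\le\sigma\gamma u\le Hu\sqrt{K\iota}.
\end{equation}

\emph{Stability.} Let $D_k=\ip{\bar g(Z_{k-1})-\bar g(Z_k)}{z_k}$ and $\Gamma_k=\E_{k-1}[z_kz_k^\top]$. Lemma~\ref{lem:stab} applies because $K\ge2R^2\iota$. It shows that $D_k\in[0,2HuR]$ and
\[
\E_{k-1}D_k\le\frac e\sigma\,\E_G\max_{x\in X}\ip{-\Gamma_kx}G+\frac{3u\operatorname{tr}\Gamma_k}\sigma e^{-\iota}\le\frac{(3e\gamma+9de^{-\iota})H^2u}\sigma\le\frac{18\gamma Hu}{\sqrt K}.
\]
Here we used \eqref{eq:width} for the list $-\Gamma_kX$, and then $de^{-\iota}\le1\le\gamma$. By Lemma~\ref{lem:freedman}(b), with probability at least $1-e^{-\iota}$,
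\[
\sum_kD_k\le36\gamma Hu\sqrt K+2HuR\iota\le38Hu\sqrt{K\iota}.
\]
Adding this to \eqref{eq:btl} and to \eqref{eq:noise} with $v_k=-\bar g(Z_{k-1})$ gives \eqref{eq:reg}. The total failure probability is at most $e^{\gamma^2-\iota}+2e^{-\iota}\le2e^{\gamma^2-\iota}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

Fix an agent $i$, drop the indices $i,h$ where possible, and let $\E_{k-1}$ condition on everything before round $k$. Define
\[
Q_k(s',a)=\E_{\bm a^{-i}\sim\pi^{-i}_k(\cdot\mid s')}\,Q^i(s',a,\bm a^{-i}).
\]
The other agents use greedy rules with random parameters. Hence $Q_k=\ip\phi{\theta_k}=\ip\psi{\Lambda^{1/2}\theta_k}$ for a predictable $\theta_k\in\Theta$. The definition of $z_k$, together with \eqref{eq:leverage} and \eqref{eq:calib}, gives
\[
\|z_k\|\le HR,\qquad \E_{k-1}[z_kz_k^\top]\preceq H^2\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\preceq3H^2I,\qquad \bar z_k=\Lambda^{-1/2}\Sigma\theta_k.
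\]
By \eqref{eq:calib} again, $\|\bar z_k-\Lambda^{1/2}\theta_k\|\le H/(8R)$.

Apply Lemma~\ref{lem:ftpl} to $X=(\psi(s,a))_a$ with $u=u^i(s)$; if $u=0$, its conclusions are trivial. The mean of $\psi(s,a)$ under $\pi^i_k(\cdot\mid s)$ is $\bar g(Z_{k-1})$. Put
\[
b=\frac{Hu}R,\qquad \widehat Q(a)=\frac{\ip{\psi(s,a)}{Z_K}}K,\qquad \overline Q(a)=\frac1K\sum_kQ_k(s,a).
\]
Since $\sqrt{\iota/K}\le1/(200R)$, and since the agents play independently within each round,
\begin{align*}
\max_a|\widehat Q(a)-\overline Q(a)|&\le\Big(\frac8{200}+\frac18\Big)b\le b,\\
\E_{\bm a\sim\pi(\cdot\mid s)}\,Q^i(s,\bm a)=\frac1K\sum_k\ip{\bar g(Z_{k-1})}{\Lambda^{1/2}\theta_k}&\le\min_a\widehat Q(a)+\Big(\frac{43}{200}+\frac18\Big)b.
\end{align*}
The right side of \eqref{eq:good1} is $\min_a\overline Q(a)\in[0,H-h+1]$. By the first line, it is at least $\min_a\widehat Q(a)-b$. This proves \eqref{eq:good1}. It also shows that the upper clipping is inactive, so $\uV^i(s)\ge\min_a\widehat Q(a)-b$. The second line now gives \eqref{eq:good2}. A union bound over the agents completes the proof.\qed

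\section{Proof of the Sample Complexity Bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An epoch uses at most $(mH+2)K$ episodes. The total is at most $3mHKT=O(m^2H^6J^2\iota/\epsilon^2)$, which is the stated bound.

Let $\mB_{t,h}$ be the set of states in $\mS_h$ that are not good in epoch $t$. Define it to be empty if that epoch does not take place or starts with an uncalibrated cover. The distribution $\rho_h$ is deterministic, so Fubini's theorem and Theorem~\ref{thm:state} give $\E\,\rho_h(\mB_{t,h})\le2me^{\gamma^2-\iota}$. By Markov's inequality and the choice of $\iota$, with probability at least $1-\delta/2$,
\[
\sum_{t\le T}\sum_{h\le H}\rho_h(\mB_{t,h})\le\frac{4mTH}\delta e^{\gamma^2-\iota}=\frac\epsilon{4HC}.
\]
Assume this event and that of Theorem~\ref{thm:frame}. Let $\pi$, $\uV^i$ and $\mB_h$ refer to the last epoch. By Theorem~\ref{thm:rank},
\begin{equation}\label{eq:bad}
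H\sum_h\Pr\nolimits_{\tilde\pi}[s_h\in\mB_h]\le\frac\epsilon4\qquad\text{for every admissible }\tilde\pi.
\end{equation}

Fix an agent $i$. For any policy $\tilde\pi$, telescoping gives
\[
V^i_{\tilde\pi}-\uV^i(s_1)=\sum_h\E_{\tilde\pi}\big[Q^i(s_h,\bm a_h)-\uV^i(s_h)\big],
\]
and each integrand lies in $[-H,H]$. For a deviation $\tilde\pi=\pi'\times\pi^{-i}$, \eqref{eq:good1} and \eqref{eq:bad} show that the sum is at least $-\epsilon/4$. For $\tilde\pi=\pi$, \eqref{eq:good2}, \eqref{eq:bad} and Theorem~\ref{thm:frame} show that it is at most
\[
\frac\epsilon4+\frac{2H}R\sum_h\E_\pi\min\{u^i(s_h),R\}\le\frac\epsilon4+\frac{2H^2\sqrt{17J}}R\le\frac{3\epsilon}4.
\]
Subtracting the two bounds shows that $\pi$ is a Markov $\epsilon$-CCE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dA}]
The proofs of Theorems~\ref{thm:frame} and~\ref{thm:state} work for any $C\ge1$ and any $K\ge200^2R^2\iota$. Set $C=(3K^3)^{dA}$ and take the least such $K$. Then $\iota=\Otil(dA)$, which gives the number of episodes.

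In each call with calibrated covers, apply Lemma~\ref{lem:ftpl} with $u=1$ to each agent $i$ and every list of $|\mA^i|$ points from a $K^{-3}$-net of the unit ball. There are at most $C$ such lists. All applications succeed, except with probability $2mTHCe^{\gamma^2-\iota}\le\delta/2$.

Gaussian integration by parts gives $\bar g(w)=\sigma^{-1}\E[G\min_x\ip x{w+\sigma G}]$. Hence moving each point of a list by at most $K^{-3}$ moves $\bar g(Z_k)$ by at most $K^{-3}(R\sqrt K+\sqrt d)\le K^{-2}$. The left sides of \eqref{eq:est} and \eqref{eq:reg} then change by at most $2HR/K\le H$. Both are positively homogeneous in $X$. So the two inequalities hold for all lists, with constants $9$ and $44$. These constants suffice in the proof of Theorem~\ref{thm:state}, and every state is good. Thus \eqref{eq:bad} is trivial, and the previous proof applies.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

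We use the notation of Section~\ref{sec:lower}, and put $\zeta=32N\epsilon/(q\beta)$. The quantities $n,N,1/q,1/\eta$ are at most fixed powers of $S$, and $L=O(\log\frac1\epsilon)$. For $c_0$ large enough we therefore have
\begin{equation}\label{eq:small}
\zeta\le\frac\eta4,\qquad \frac{8nL^2\epsilon}{q\eta}\le0.01,\qquad \max\{q,\Delta\}\le\frac18,\qquad nN\le\frac1\epsilon\le B\le\frac1{\epsilon^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tie}}

Draw a probability vector with $w_j\propto E_j^{-201}$, where the $E_j$ are independent standard exponentials. Fix $v$ with $\max_jv_j\ge1/2$. On the support of $v$, let $\lambda_j\propto v_j^{1/201}$ with $\sum_j\lambda_j=1$, and put $T_j=E_j/\lambda_j$. Then $w_jv_j\propto T_j^{-201}$, and $\min_jT_j$ is a standard exponential.

Condition on the minimizer $j^*$ and the minimum $t$. For $j\ne j^*$, the variable $T_j-t$ is exponential with rate $\lambda_j$, so its density is at most $\lambda_j$. Hence
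\[
\E\Big[\sum_{j\ne j^*}\frac{w_jv_j}{w_{j^*}v_{j^*}}\ \Big|\ j^*,t\Big]\le\int_0^\infty(1+y/t)^{-201}\,dy=\frac t{200}.
\]
By Markov's inequality, the sum is at most $1/2$ with probability at least $0.99$. For large $N$, with probability at least $0.99$ all $E_j$ lie in $[N^{-2},N]$, and then $\min_jw_j\ge N^{-604}$. When both events hold,
\[
w_{j^*}v_{j^*}-\sum_{j\ne j^*}w_jv_j\ge\tfrac12\max_jw_jv_j\ge\tfrac14N^{-604}\ge2\eta.
\]

Now draw $w_1,\dots,w_n$ independently. By Hoeffding's inequality, fewer than $0.9n$ of them achieve the margin $2\eta$ with probability at most $e^{-0.0128n}\le N^{-1280N}$. The grid $\{0,\eta,\dots,1\}^N$ has at most $N^{606N}$ points. So one choice of weights works for all grid points with maximum at least $1/2$. Rounding an arbitrary $v$ up to the grid changes each margin by at most $\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:eq}}

Let $\pi$ be a Markov $\epsilon$-CCE, so that no deviation gains more than $2\epsilon$ in reward. Let $p_j$ be the mean of $I$ at vault $j$; thus $p_0=1$. At link $j$, let $v_j$ be the probability that both testers play $+1$, and let $o_{j,b}$ be the expected reward of messenger $b$. Suppose, for a contradiction, that $p_N\le1/2$.

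The action of each agent matters in a single layer. For an agent outside the gate team, playing $+1$ instead of $-1$ at a state $s$ raises its expected reward by an amount $c(s)$ that does not depend on the other actions at $s$. The amounts that can be nonzero are:
\begin{center}
\begin{tabular}{lll}
agent&state&$c(s)$\\\hline
messenger $b$&gate $x$&$\frac q{2L}\sum_jw_{x,j}o_{j,b}$\\
reader $b$&link $j$&$\beta\,p_{j-1}k_{j-1}[b]$\\
lower tester&link $j$&$\beta\,(p_{j-1}-\frac14)$\\
upper tester&link $j$&$\beta\,(\frac34-p_j)$\\
vault member $b$&vault $j\ge1$&$2\Delta\,k_j[b]/L$
\end{tabular}
\end{center}
The agent can influence neither $c(s)$ nor the probability $\Pr_\pi[s]$ of reaching these states. The deviation that always plays $\operatorname{sign}c(s)$ therefore shows that its action $a$ satisfies
\begin{equation}\label{eq:dominant}
\sum_s\Pr\nolimits_\pi[s]\ |c(s)|\ \pi\big(a\ne\operatorname{sign}c(s)\mid s\big)\le2\epsilon.
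\end{equation}
All terms of this sum are nonnegative.

\emph{Links.} Each link is reached with probability at least $q/(2N)$. By \eqref{eq:dominant}, a reader or tester with $|c(s)|\ge\beta/8$ at a link plays the wrong sign there with probability at most $\zeta$. Some $j$ has $p_{j-1}>1/2\ge p_j$, so $\max_jv_j\ge1-2\zeta\ge1/2$.

Call $j\in[N]$ \emph{valid} if $p_{j-1}\ge1/8$ and $p_j\le7/8$. If $j$ is not valid, one tester has $c(s)\le-\beta/8$, so $v_j\le\zeta$. If $j$ is valid, reader $b$ plays $k_{j-1}[b]$ with probability at least $1-\zeta$. In both cases,
\[
|o_{j,b}-v_jk_{j-1}[b]|\le2\zeta.
\]

\emph{Messages.} Apply Lemma~\ref{lem:tie} to $v$, and call the resulting gates \emph{decided}. Let $x$ be decided and $j=j(x)$. Then $v_j\ge\eta>\zeta$, so $j$ is valid. Moreover, for every $b$,
\[
k_{j-1}[b]\sum_{j'}w_{x,j'}o_{j',b}\ge\eta-2\zeta\ge\eta/2.
\]
By \eqref{eq:dominant}, messenger $b$ differs from $k_{j-1}[b]$ at $x$ with probability at most $8nL\epsilon/(q\eta)$. The keys are distinct, so by \eqref{eq:small} the message selects $j(x)$ with probability at least $0.99$. Let $\mathcal E$ be the event that the gate $x$ of the episode is decided and the message selects $j(x)$. Then $\Pr[\mathcal E]\ge0.89$.

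\emph{Doors.} Let $\bm a'=\kappa_{x,j(x)}$ at decided gates, and let $\bm a'$ be a fixed vector at the other gates. Put $Y=\cor(\bm a^G,\kappa_{x,j})$ if the message selects some $j$, and $Y=0$ otherwise. Define $Y'$ in the same way from $\bm a'$. Member $b$ of the gate team can deviate to $a'_b$. The gains of these $L$ separate deviations add up to $\Delta\,\E[Y'-Y]$, so $\E[Y'-Y]\le2L\epsilon/\Delta\le0.02$. We have $Y'=1$ on $\mathcal E$, and $Y'-Y\ge-2$ always. Hence
\[
\E[(1-Y)\mathbf 1_{\mathcal E}]\le0.02+2\cdot0.11\le\tfrac14.
\]
It follows that $\Pr[\mathcal E,\ Y\ge\frac12]\ge0.89-\frac12\ge\frac13$. So a vault with a valid index is reached with probability at least $1/12$.

\emph{Vaults.} At a vault with a valid index $j$, we have $\sum_b\pi(a^V_b\ne k_j[b])\ge1-p_j\ge1/8$. Summing \eqref{eq:dominant} over the vault team gives
\[
\frac1{12}\cdot\frac{2\Delta}L\cdot\frac18\le2L\epsilon.
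\]
Thus $\Delta\le96L^2\epsilon$, which contradicts the definition of $\Delta$.\qed

\subsection{Proof of Lemma~\ref{lem:info}}

We may assume that exactly $NW-1$ episodes are played. Treat the guess as an action of the vault team in an extra episode, number $NW$, with no transition.

A step \emph{hits} a secret if one of $\bm a^G,\bm a^M,\bm a^V$ has correlation at least $1/2$ with it. A step \emph{probes} $k_j$ if it is taken at vault $j$. It probes $\kappa_{x,j}$ if it is taken at gate $x$ and the message selects $j$.

\emph{No secret is hit early.} Fix one secret $\kappa$ and condition on all the others. Let $F$ be the event that $\kappa$ is hit and that at most $B$ probes of $\kappa$ precede the first hit. Define a reference game by replacing $\cor(\cdot,\kappa)$ with $0$ and declaring every equality with $\kappa$ false. This game does not depend on $\kappa$. Under its law $\Pr_0$, the actions are therefore independent of $\kappa$, and Hoeffding's inequality gives
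\[
\Pr\nolimits_0[F]\le15NWe^{-L/8}.
\]

At a step that does not hit $\kappa$, the two games give the same rewards. They also have the same transition law, unless the step is a probe. A probe moves mass at most $\Delta$ between a prize and the sink, and each of these has reference probability at least $1/4$. So its likelihood ratio has conditional second moment at most $1+8\Delta^2$. Let $Z$ be the product of the ratios of the probes before the first hit, stopped after $B$ factors. Then $\E_0Z^2\le(1+8\Delta^2)^B\le e$, and
\[
\Pr[F]=\E_0[Z\mathbf 1_F]\le\sqrt{15eNW}\,e^{-L/16}\le7\epsilon^{5/2},
\]
where we used $NW\le\epsilon^{-3}$. There are at most $2nN\le2/\epsilon$ secrets. So, except with probability $14\epsilon^{3/2}$, every secret that is hit has been probed more than $B$ times before.

\emph{Visits are rare.} Given the past, an episode enters a link with probability at most $q$, and $qNW\le B/4$. It visits a given gate with probability $1/n$, and $W/n\le B/4$. Apply Lemma~\ref{lem:freedman}(b) at level $B/2$. Except with probability $(1+nNW)e^{-B/2}$, at most $B$ episodes enter a link, and no gate is visited more than $B$ times in any $W$ consecutive episodes. By \eqref{eq:small}, the two exceptional probabilities add up to at most $0.05$ when $c_0$ is large. Assume that neither exception occurs.

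\emph{Keys are found in order.} Let $t_j$ be the first episode that hits $k_j$, and set $t_0=1$. Suppose that $j\ge1$ and $t_j<\infty$. By episode $t_j$, vault $j$ has been visited more than $B$ times, so at least once through door $j$. Hence some password $\kappa_{x,j}$ has been hit, and it has been probed more than $B$ times. Each of these probes is a visit to gate $x$ with message $k_{j-1}$, so it lies in episodes $t_{j-1},\dots,t_j$. This interval must contain more than $W$ episodes, which means $t_j\ge t_{j-1}+W$.

If $k_N$ were hit, we would get $t_N\ge NW+1$. There are only $NW$ episodes, so the guess is wrong.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that an algorithm plays fewer than $NW$ episodes and succeeds with probability at least $1/2$ on every game of the family. Draw the secrets uniformly. The keys are distinct with probability at least $1-N^22^{-L}\ge0.9$. Guess $k_N$ by sampling $\bm a^V$ from the output policy at vault $N$. By Lemma~\ref{lem:eq}, the guess is right with probability at least $0.4\cdot\frac12$. This contradicts Lemma~\ref{lem:info}. Finally, $n=\Theta(S)$ and $N=\Theta(S/\log S)$, so
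\[
NW=\Omega\Big(\frac{S^2}{L^4\epsilon^2\log S}\Big)=\Omega\Big(\frac{S^2}{\epsilon^2\log^5(1/\epsilon)}\Big).
\]
This proves the theorem.\qed

\section{Auxiliary Lemma}

We use the following standard form of the inequality of \citet{freedman}.

\begin{lemma}\label{lem:freedman}
Fix $b>0$ and a level $x>0$. Each statement below holds with probability at least $1-e^{-x}$, simultaneously for all $n$, where the sums run over $\tau\le n$.
\begin{enumerate}
\item[(a)] If $X_\tau\le b$ are martingale differences and $0<\eta\le1/b$, then $\sum X_\tau\le\eta\sum\E_{\tau-1}X_\tau^2+x/\eta$.
\item[(b)] If $Y_\tau\in[0,b]$ are adapted, then $\sum Y_\tau\le2\sum\E_{\tau-1}Y_\tau+bx$.
\item[(c)] If $Y_\tau\in[0,b]$ are adapted, then $\sum\E_{\tau-1}Y_\tau\le2\sum Y_\tau+4bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\eta\sum X_\tau-\eta^2\sum\E_{\tau-1}X_\tau^2)$ is a nonnegative supermartingale. Ville's maximal inequality gives (a). The conditional variance of $Y_\tau$ is at most $b\,\E_{\tau-1}Y_\tau$. Apply (a) to $Y_\tau-\E_{\tau-1}Y_\tau$ with $\eta=1/b$ to get (b), and to its negative with $\eta=1/(2b)$ to get (c).
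\end{proof}

\end{document}
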